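\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Remp}{\widehat{\mathcal{R}}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Iterated Regularization in Density Ratio Estimation:\\
A Short Proof of the Error Rates and Their Exact Range}
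\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel estimators of a density ratio saturate: beyond some point, more regularity no longer
improves their error rate. The main theorem of Gruber et al.\ (2024) states that $t$ steps of
iterated regularization give the rate $N^{-2s\alpha/(2s\alpha+1)}$, $s=\min\{r+\frac12,t\}$, for
$N$ samples, regularity $r$ and capacity index $\alpha$. We give a short, self-contained proof based
on convexity and Markov's inequality. It covers every $s$ for quadratic losses, and $s\le2$ for all
pseudo self-concordant losses. In the remaining case the theorem is false: we give a logistic
regression problem that violates it for every $s>2$. A restarted version of the method attains the
claimed rate in that case, under the original assumptions.
\end{abstract}

\section{Introduction}

Let $P\ll Q$ be probability measures, observed through $m$ draws from $P$ and $n$ draws from $Q$,
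and put $N:=m+n$. Density ratio estimation asks for an approximation of
$\beta:=\frac{\diff P}{\diff Q}$. Many methods use a model $g(f)$, with $f$ in a reproducing kernel
Hilbert space (RKHS) $\HH$, and minimize a penalized estimate of a Bregman divergence
$B_F(\beta,g(f))$ \citep{sugiyama2012}. Each of the following is determined by a loss $\ell(y,\eta)$
for telling $P$ ($y=1$) from $Q$ ($y=-1$); see \citet{menon2016}.

\begin{example}\label{ex:methods}\leavevmode
\begin{itemize}
\item KuLSIF has $\ell(1,\eta)=-\eta$, $\ell(-1,\eta)=\eta^2/2$ and $g(f)=f$.
\item The square loss method (SQ) has $\ell(y,\eta)=(1-y\eta)^2$ and $g(f)=(1+f)/(1-f)$.
\item Logistic regression (LR) has $\ell(y,\eta)=\log(1+\ee^{-y\eta})$ and $g(f)=\ee^{f}$.
\item The exponential method (Exp) has $\ell(y,\eta)=\ee^{-y\eta}$ and $g(f)=\ee^{2f}$.
\end{itemize}
\end{example}

\citet{gruber2024} repeat the minimization $t$ times, each time centering the penalty at the previous
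solution. Their Theorem~1 asserts that the result $f_\z^{\lambda,t}$ satisfies, with high probability,
\begin{equation}\label{eq:rate}
B_F(\beta,g(f_\z^{\lambda,t}))-B_F(\beta,g(\fH))\le C\,N^{-\frac{2s\alpha}{2s\alpha+1}},
\qquad s:=\min\{r+\tfrac12,t\}.
\end{equation}
Here $\fH$ is the best model in $\HH$, and $r$ and $\alpha$ measure regularity and capacity. Their
proof uses the regularization parameter
\begin{equation}\label{eq:lambda}
\lambda=c\,N^{-\frac{\alpha}{2s\alpha+1}},
\end{equation}
while their statement prints
\begin{equation}\label{eq:printed}
\lambda=c\,N^{-\frac{\alpha}{(2r+1)\alpha+1}}.
\end{equation}
The two agree in the non-saturated regime $t\ge r+\frac12$.

We do not prove this theorem in its stated generality, because it is false there. We prove it for
exactly those $(r,\alpha,t)$ for which it is true. Our contributions are the following.
\begin{itemize}
\item We prove Eq.~\eqref{eq:rate} under Eq.~\eqref{eq:lambda} for all admissible losses if $s\le 2$,
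and for all $s$ if the loss is quadratic, as for KuLSIF and SQ (Theorem~\ref{thm:main}). The proof
uses no earlier error bound and no exponential concentration inequality.
\item We show that Eq.~\eqref{eq:rate} can fail for LR whenever $s>2$. With the printed choice
Eq.~\eqref{eq:printed}, it can also fail whenever $t<r+\frac12$ (Theorem~\ref{thm:counter}).
\item For $s>2$, we recover the rate for all admissible losses by restarting the iteration
(Theorem~\ref{thm:restart}).
\end{itemize}

\section{Related Work}

\citet{gruber2024} rewrite the left side of Eq.~\eqref{eq:rate} as an excess risk, following
\citet{menon2016}, and then apply Theorem~1 of \citet{beugnot2021}. The difficulty lies in that
theorem. Its proof combines an operator inequality for gradients, a data-dependent auxiliary
sequence, and separate high-probability bounds for bias and variance. We know of no other proof for
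non-quadratic losses and $t>1$. Our counterexample applies to that theorem too, and shows that the
operator inequality does not hold (Remark~\ref{rem:beugnot}).

The case $t=1$ is due to \citet{marteau2019}, and was carried over to density ratios by
\citet{zellinger2023}. For least squares, rates for all $s$ belong to the theory of spectral
regularization \citep{bauer2007,blanchard2018}. \citet{mourtada2022} analyze ridge regression without
matrix concentration, by an exchangeability argument. \citet{schoelpple2026} obtain rates for the
proximal point method with general losses, under an approximation condition that does not register
regularity beyond membership in $\HH$.

Several of our ideas are borrowed. Comparing nonlinear iterated Tikhonov regularization with its
linearization goes back to \citet{scherzer1993}, who treats deterministic inverse problems under
additional conditions. Locating a minimizer by convexity and self-concordance follows \citet{bach2010}
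and \citet{marteau2019}. The conclusion of Lemma~\ref{lem:hessian} is standard and is usually derived
from an operator Bernstein inequality; our second-moment proof adapts the product over independent
batches in the golfing scheme of \citet{gross2011}. The restarted method is a variant of the
iteratively regularized Newton methods of \citet{bakushinskii1992} and \citet{kaltenbacher1997}.

\section{Notation}

\paragraph{Class Probability Estimation}
Let $\X$ be compact. Let $\rho$ be the law of $Z=(x,y)$, where $y$ is uniform on $\{-1,1\}$ and $x$ has
law $P$ if $y=1$ and $Q$ if $y=-1$. As in \citet{gruber2024}, the pooled sample
$\z=(z_i)_{i=1}^N$ is modeled as i.i.d.\ from $\rho$. We write $\ell_y(\eta):=\ell(y,\eta)$,
$\ell_z(f):=\ell(y,f(x))$, and
\[
\Risk(f):=\E\,\ell_Z(f),\qquad \Remp(f):=\frac1N\sum_{i=1}^N\ell_{z_i}(f).
\]
Losses are strictly proper composite: for an invertible link $\Psi$, the function
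$u\ell_1+(1-u)\ell_{-1}$ is minimized at $\Psi(u)$. The minimal value $G(u)$ is assumed twice
differentiable. A loss is \emph{quadratic} if $\ell_1$ and $\ell_{-1}$ are polynomials of degree at most
two.

\paragraph{Learning in RKHS}
The kernel $k$ of $\HH$ is continuous and bounded, $k_x:=k(x,\cdot)$, and $\fH$ minimizes $\Risk$ over
$\HH$. We put $\Exc(f):=\Risk(f)-\Risk(\fH)$, $H:=\nabla^2\Risk(\fH)$,
$\widehat H:=\nabla^2\Remp(\fH)$ and $H_\lambda:=H+\lambda I$. Besides the norm $\norm{\cdot}$ of $\HH$,
we use
\[
\norm{h}_H:=\norm{H^{1/2}h},\quad
\norm{h}_\lambda:=\norm{H_\lambda^{1/2}h},\quad
\norm{h}_*:=\norm{H_\lambda^{-1/2}h},\quad
\norm{h}_\z:=\norm{(\widehat H+\lambda I)^{1/2}h}.
\]
Thus $\norm{\cdot}_*$ is dual to $\norm{\cdot}_\lambda$, and both $\norm{h}_\lambda$ and $\norm{h}_\z$
are at least $\sqrt\lambda\norm{h}$. Throughout, $0<\lambda\le1$. The constants in $\lesssim$, $\asymp$
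and $O(\cdot)$ may depend on the learning problem and on fixed parameters such as $t,c,\delta$. They do
not depend on $N$, $\lambda$ or the sample.

\section{Iterated Regularization}

The estimator is defined by $f_\z^{\lambda,0}:=0$ and
\begin{equation}\label{eq:iteration}
f_\z^{\lambda,j}:=\argmin_{f\in\HH}J_j(f),\qquad
J_j(f):=\Remp(f)+\frac\lambda2\norm{f-f_\z^{\lambda,j-1}}^2 .
\end{equation}
The density ratio model is $g:=\Psi^{-1}/(1-\Psi^{-1})$. With $\varphi(b):=-(1+b)\,G(\frac b{1+b})$ and
$F(h):=\int\varphi(h)\diff Q$, the error is measured by
\[
B_F(\beta,h):=\int\varphi(\beta)-\varphi(h)-\varphi'(h)(\beta-h)\diff Q .
\]
The following identity is known. We include its proof to keep the argument self-contained.

\begin{lemma}[\citealp{menon2016}]\label{lem:bregman}
$B_F(\beta,g(f))=F(\beta)+2\Risk(f)$. In particular, the left side of Eq.~\eqref{eq:rate} equals
$2\Exc(f_\z^{\lambda,t})$.
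\end{lemma}

\begin{proof}
By the definition of $G$, we have $\varphi(b)\ge-b\,\ell_1(\eta)-\ell_{-1}(\eta)$, with equality at
$b=g(\eta)$. So the right side is the tangent to $\varphi$ at $g(\eta)$, and the integrand of
$B_F(\beta,g(f))$ is $\varphi(\beta)+\beta\,\ell_1(f)+\ell_{-1}(f)$. Integrate against $Q$.
\end{proof}

If $f$ takes values outside $\Psi((0,1))$, we read $B_F(\beta,g(f))$ through this identity, as is
implicit in \citet{gruber2024}.

\section{Learning Theoretic Analysis}

We use the assumptions of \citet{gruber2024}. Three are listed here. The fourth repeats the standing
conditions on $k$ and $\fH$, and is stated in Appendix~\ref{app:main}.

\begin{assumption}[source condition]\label{ass:source}
$\fH=H^rv$ for some $r>0$ and $v\in\HH$.
\end{assumption}

\begin{assumption}[capacity condition]\label{ass:capacity}
$\mathrm{df}_\lambda:=\E\norm{\nabla\ell_Z(\fH)}_*^2\le S\lambda^{-1/\alpha}$ for some $\alpha\ge1$ and
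$S>0$.
\end{assumption}

\begin{assumption}[pseudo self-concordance]\label{ass:sc}
Both $\ell_y$ are convex and three times differentiable, with $|\ell_y'''|\le\ell_y''$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:source}--\ref{ass:technical} hold. Fix an integer $t\ge1$, $\delta\in(0,1]$
and $c>0$, and choose $\lambda$ by Eq.~\eqref{eq:lambda}. If $s\le2$ or $\ell$ is quadratic, then there
is a $C$, independent of $m$ and $n$, such that Eq.~\eqref{eq:rate} holds with probability at least
$1-\delta$ for all large $N$. Otherwise, the same is true with $s$ replaced by $2$ in both
Eq.~\eqref{eq:rate} and Eq.~\eqref{eq:lambda}.
\end{theorem}

The idea is to run the iteration on the quadratic approximation of the \emph{expected} risk at $\fH$.
This produces explicit, non-random points. At such points the empirical gradient is an average of
independent vectors, so a variance computation shows that they almost satisfy the optimality conditions
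of Eq.~\eqref{eq:iteration}. Convexity then keeps the true iterates close to them. No power of
$\widehat H$ has to be compared with a power of $H$.

The restriction $s\le2$ comes from the first step. Its bias is of order $\lambda$ even for very regular
$\fH$, so it leaves a linearization error of order $\lambda^2$. Later steps need not remove this error.

\begin{theorem}\label{thm:counter}
On $\X=\mathbb R/2\pi\mathbb Z$, consider LR with
\[
k(x,x')=\sum_{\nu\in\mathbb Z}\ee^{-\nu^2}\ee^{\mathrm i\nu(x-x')},\qquad
\diff P\propto(1+\ee^{\cos x})\diff x,\qquad
\diff Q\propto(1+\ee^{-\cos x})\diff x .
\]
Then Assumptions~\ref{ass:source}--\ref{ass:technical} hold for every $r>0$ and $\alpha\ge1$. Suppose that
\begin{itemize}
\item[(i)] $s>2$, and $\lambda$ is given by Eq.~\eqref{eq:lambda} or Eq.~\eqref{eq:printed}; or
\item[(ii)] $t<r+\frac12$, and $\lambda$ is given by Eq.~\eqref{eq:printed}.
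\end{itemize}
Then, for all $c,C>0$, the probability that Eq.~\eqref{eq:rate} holds has limit inferior $0$ as
$N\to\infty$.
\end{theorem}

\begin{remark}
The two theorems decide the claim of \citet{gruber2024} for every triple $(r,\alpha,t)$. With
Eq.~\eqref{eq:lambda}, it holds for all admissible problems if and only if $s\le2$. With
Eq.~\eqref{eq:printed}, it does so if and only if $r+\frac12\le\min\{t,2\}$.
\end{remark}

To go beyond $s=2$, we change the estimator. Put $h_0:=f_\z^{\lambda,1}$. Given $h_i$, replace $\Remp$
in Eq.~\eqref{eq:iteration} by its second-order Taylor polynomial at $h_i$, run $t$ steps from $0$, and
call the result $h_{i+1}$. All rounds use the same sample and the same $\lambda$. For a quadratic loss,
$h_i=f_\z^{\lambda,t}$ for all $i\ge1$.

\begin{theorem}\label{thm:restart}
Let Assumptions~\ref{ass:source}--\ref{ass:technical} hold, let $s>2$, $\delta\in(0,1]$ and $c>0$, and
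choose $\lambda$ by Eq.~\eqref{eq:lambda}. Then there is a $C$, independent of $m$ and $n$, such that
Eq.~\eqref{eq:rate} holds for $h_{2t}$ in place of $f_\z^{\lambda,t}$, with probability at least
$1-\delta$ for all large $N$.
\end{theorem}

\begin{remark}
Like the original statement, ours leave the dependence of $C$ on $\delta$ and on the problem
unspecified. Our argument gives constants that are polynomial in $1/\delta$ and may be exponential in
$\norm{\fH}$. For $t=1$, the longer analysis of \citet{marteau2019} gives better ones.
\end{remark}

\section{Conclusion and Future Work}

One comparison lemma yields the error rates of iterated regularization, the limit of their validity, and
the starting point for a method that passes this limit. Under the source condition alone, iteration
moves the saturation point of general self-concordant losses from $s=1$ to $s=2$. We have not determined
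which conditions on the kernel let the unmodified iteration go further. Nor have we studied other
choices of $\lambda$, or a number of steps that grows with $N$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{assumption}[technical assumption]\label{ass:technical}
The kernel is continuous with $\sup_x\norm{k_x}\le R$, and $\Risk$ has a minimizer $\fH$ in $\HH$.
\end{assumption}

Since $|f(x)|\le R\norm f$ and there are only two labels, $\ell_z$ and its derivatives are bounded on
bounded subsets of $\HH$, uniformly in $z$. So the further boundedness conditions of
\citet{gruber2024} hold automatically, and we may differentiate under the expectation. With the bounded
weight $w(z):=\ell_y''(\fH(x))$, this gives $H=\E[w\,k_x\otimes k_x]$.

By Assumption~\ref{ass:sc}, $\ee^{\eta}\ell_y''(\eta)$ is nondecreasing and
$\ee^{-\eta}\ell_y''(\eta)$ is nonincreasing. Hence, for $f=\fH+e$ with $\norm e\lesssim1$,
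\begin{equation}\label{eq:pointwise}
\begin{gathered}
\ell_y''(f(x))\asymp w,\qquad |\ell_y''(f(x))-w|\lesssim w\,|e(x)|,\\
|\ell_y'(f(x))-\ell_y'(\fH(x))-w\,e(x)|\lesssim w\,e(x)^2,
\end{gathered}
\end{equation}
where the third bound follows by integrating the second. As $\nabla\Risk(\fH)=0$, we obtain
\begin{equation}\label{eq:taylor}
\Exc(\fH+e)\asymp\norm e_H^2,\qquad
\norm{\nabla\Risk(\fH+e)-He}_*\lesssim\norm e\,\norm e_H .
\end{equation}
The first is Taylor's formula. For the second, pair with $h\in\HH$ and use
$\E[w\,e^2|h|]\le R\norm e\,\norm e_H\norm h_\lambda$.

We need a lower bound on the empirical Hessian.

\begin{lemma}\label{lem:hessian}
Let $N\gtrsim\lambda^{-1-1/\alpha}$. With probability tending to $1$ as $\lambda\to0$, we have
$\norm h_\lambda\lesssim\norm h_\z$ for all $h\in\HH$.
\end{lemma}

\begin{proof}
Put $\phi_i:=w(z_i)^{1/2}H_\lambda^{-1/2}k_{x_i}$ and
$A:=\E[\phi_i\otimes\phi_i]=HH_\lambda^{-1}\preceq I$. Both $\norm{\phi_i}^2$ and $\Tr A$ are
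$O(1/\lambda)$. Fix an integer $p>\alpha$, take $p$ disjoint blocks $I_1,\dots,I_p$ of
$M:=\lfloor N/p\rfloor$ indices each, and let
\[
W_l:=\lambda H_\lambda^{-1}+\frac1M\sum_{i\in I_l}\phi_i\otimes\phi_i\succeq0,
\qquad T_l:=(I-W_l)_+ ,
\]
where $(\cdot)_+$ is the positive part. The $T_l$ are independent contractions. Since $\E W_l=I$,
\[
\E T_l^2\preceq\E(I-W_l)^2\preceq\tfrac1M\E\big[\norm{\phi_1}^2\phi_1\otimes\phi_1\big]
\preceq O(\lambda^{1/\alpha})\,A .
\]
Integrating out $T_p,\dots,T_1$ in turn gives, in the Hilbert--Schmidt norm,
\[
\E\norm{T_p\cdots T_1}_{\mathrm{HS}}^2\lesssim\lambda^{p/\alpha}\Tr A\lesssim\lambda^{p/\alpha-1}\to0 .
\]
By Markov's inequality, $\norm{T_p\cdots T_1}\le\frac12$ with probability tending to $1$. Now
$I-T_p\cdots T_1=\sum_lT_p\cdots T_{l+1}(I-T_l)$ and $(I-T_l)^2=\min\{W_l,1\}^2\preceq W_l$. So on this
event, for all $u\in\HH$,
\[
\tfrac12\norm u\le\sum_{l=1}^p\norm{(I-T_l)u}\le\sum_{l=1}^p\ip u{W_lu}^{1/2}.
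\]
Take $u=H_\lambda^{1/2}h$, for which $\ip u{W_lu}\le\frac NM\norm h_\z^2\le2p\norm h_\z^2$.
\end{proof}

The next lemma says that the estimator follows any non-random sequence that almost solves the noiseless
iteration.

\begin{lemma}[comparison]\label{lem:compare}
Let $a>\frac12$ and $N\gtrsim\lambda^{-2a-1/\alpha}$. Let $e_0=-\fH$, and let $e_1,\dots,e_t\in\HH$ be
non-random with
\begin{equation}\label{eq:residual}
\norm{e_j}_\lambda\lesssim\sqrt\lambda,\qquad
\norm{\nabla\Risk(\fH+e_j)+\lambda(e_j-e_{j-1})}_*\lesssim\lambda^a\qquad(1\le j\le t).
\end{equation}
Then, for small $\lambda$ and with probability at least $1-\delta$, the differences
$d_j:=f_\z^{\lambda,j}-\fH-e_j$ satisfy $\norm{d_j}_\lambda\lesssim\norm{d_j}_\z\lesssim\lambda^a$ for
all $j\le t$.
\end{lemma}

\begin{proof}
Let $\xi_j:=\nabla\Remp(\fH+e_j)+\lambda(e_j-e_{j-1})$. This is an average of $N$ i.i.d.\ vectors, whose
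mean is bounded in Eq.~\eqref{eq:residual}. We have $\norm{e_j}\lesssim1$ and
$\norm{k_x}_*^2\le R^2/\lambda$, so Eq.~\eqref{eq:pointwise} gives
$\norm{\nabla\ell_z(\fH+e_j)-\nabla\ell_z(\fH)}_*^2\lesssim w\,e_j(x)^2/\lambda$. Therefore
\begin{equation}\label{eq:variance}
\E\norm{\xi_j}_*^2\lesssim\lambda^{2a}+\frac{\mathrm{df}_\lambda+\norm{e_j}_H^2/\lambda}N
\lesssim\lambda^{2a}.
\end{equation}
By Markov's inequality and Lemma~\ref{lem:hessian}, with probability at least $1-\delta$ we have
$\norm{\xi_j}_*\lesssim\lambda^a$ for all $j\le t$, and $\norm\cdot_\lambda\lesssim\norm\cdot_\z$. Fix
such a sample.

The gradient of $J_j$ equals $\xi_j-\lambda d_{j-1}$ at $\fH+e_j$ and vanishes at $\fH+e_j+d_j$. Hence
\[
\int_0^1\ip{d_j}{\nabla^2J_j(\fH+e_j+\theta d_j)\,d_j}\diff\theta
=\ip{\lambda d_{j-1}-\xi_j}{d_j}
\lesssim(\norm{d_{j-1}}_\z+\lambda^a)\norm{d_j}_\z .
\]
The integrand is nonnegative. By Eq.~\eqref{eq:pointwise}, it is $\gtrsim\norm{d_j}_\z^2$ for
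$\theta\le\min\{1,1/\norm{d_j}\}$. Since $\norm{d_j}_\z\ge\sqrt\lambda\norm{d_j}$, it follows that
\[
\min\{\norm{d_j}_\z,\sqrt\lambda\}\lesssim\norm{d_{j-1}}_\z+\lambda^a .
\]
Now induct from $d_0=0$. The right side is $O(\lambda^a)=o(\sqrt\lambda)$, so for small $\lambda$ the
minimum is $\norm{d_j}_\z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a:=s$ if $\ell$ is quadratic, and $a:=\min\{s,2\}$ otherwise. Then $a>\frac12$, and the choice of
$\lambda$ means $N\asymp\lambda^{-2a-1/\alpha}$. We apply Lemma~\ref{lem:compare} to the linear iterates
\begin{equation}\label{eq:linear}
u_j:=-(\lambda H_\lambda^{-1})^j\fH,\qquad\text{which satisfy}\qquad Hu_j+\lambda(u_j-u_{j-1})=0 .
\end{equation}
For fixed $b>0$ and $0\le\mu\le\norm H$, we have
$\mu^b(\frac\lambda{\mu+\lambda})^j\lesssim\lambda^{\min\{b,j\}}$. So Assumption~\ref{ass:source} gives
\begin{equation}\label{eq:bias}
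\norm{u_j}\lesssim\lambda^{\min\{r,j\}},\qquad
\norm{u_j}_\lambda\le\norm{u_j}_H+\sqrt\lambda\norm{u_j}\lesssim\lambda^{\min\{r+1/2,\,j\}} .
\end{equation}
This verifies the first condition in Eq.~\eqref{eq:residual}. The vector in the second condition is
$\nabla\Risk(\fH+u_j)-Hu_j$. It vanishes if $\ell$ is quadratic. Otherwise, Eq.~\eqref{eq:taylor} gives
\[
\norm{\nabla\Risk(\fH+u_j)-Hu_j}_*\lesssim\lambda^{\min\{r,1\}+\min\{r+1/2,\,1\}}
\le\lambda^{\min\{r+1/2,\,2\}}\le\lambda^a .
\]
Hence, for large $N$ and with probability at least $1-\delta$,
\[
\norm{f_\z^{\lambda,t}-\fH}_\lambda\le\norm{d_t}_\lambda+\norm{u_t}_\lambda\lesssim\lambda^a .
\]
In particular $\norm{f_\z^{\lambda,t}-\fH}\lesssim1$, and Eq.~\eqref{eq:taylor} yields
$\Exc(f_\z^{\lambda,t})\lesssim\lambda^{2a}\asymp N^{-2a\alpha/(2a\alpha+1)}$.
Lemma~\ref{lem:bregman} completes the proof.
\end{proof}

\begin{remark}
Lemma~\ref{lem:compare} also identifies the individual problems with $s>2$ for which
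Eq.~\eqref{eq:rate} is true. Let $f^{\lambda,j}$ be the iterates of Eq.~\eqref{eq:iteration} with $\Risk$
in place of $\Remp$, and let $e_j:=f^{\lambda,j}-\fH$. Comparing the objective at $f^{\lambda,j}$ and at
$\fH$ gives $\Exc(f^{\lambda,j})+\frac\lambda2\norm{e_j-e_{j-1}}^2\le\frac\lambda2\norm{e_{j-1}}^2$. So
$\norm{e_j}_\lambda\lesssim\sqrt\lambda$, and the second norm in Eq.~\eqref{eq:residual} is zero. Take
$a=s$. Under Eq.~\eqref{eq:lambda} and for $\delta<1$, the claimed rate then holds if and only if the
noiseless iteration satisfies $\Exc(f^{\lambda,t})\lesssim\lambda^{2s}$ along these values of $\lambda$.
\end{remark}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\paragraph{The assumptions hold.}
Let $\diff x$ be the uniform probability measure, $\widehat h(\nu)$ the Fourier coefficients of $h$,
$\sigma(\eta):=1/(1+\ee^{-\eta})$, and $D:=2\int(1+\ee^{\cos x})\diff x$. The measures $P$ and $Q$ have
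the same normalizing constant $D/2$. Thus $\rho(y=1\mid x)=\sigma(\cos x)$, and $x$ has the marginal
density $1/(D\sigma'(\cos x))$. As $\cos\in\HH$, we get $\fH=\cos$ and $w=\sigma'(\cos x)$. Therefore $H$
is the restriction to $\HH$ of the operator
\[
Kh:=\frac1D\int h(x)\,k_x\diff x,\qquad
\widehat{Kh}(\nu)=\mu_\nu\widehat h(\nu),\qquad \mu_\nu:=\ee^{-\nu^2}/D .
\]
It follows that $\norm h_H^2=\norm h_{L^2}^2/D$ for $h\in\HH$. By duality,
$\norm{Kh}_*\lesssim\norm h_\infty$ for every continuous $h$.

Since $H\cos=\mu_1\cos$, Assumption~\ref{ass:source} holds for every $r$. Since
$\E[\ell_y'(\cos x)^2\mid x]=w$,
\[
\mathrm{df}_\lambda=\Tr(HH_\lambda^{-1})=\sum_\nu\frac{\mu_\nu}{\mu_\nu+\lambda}
\le\lambda^{-1/\alpha}\sum_\nu\mu_\nu^{1/\alpha},
\]
so Assumption~\ref{ass:capacity} holds for every $\alpha\ge1$. Assumption~\ref{ass:sc} follows from
$\ell_y''=\sigma'$ and $\sigma''(\eta)=-\tanh(\eta/2)\sigma'(\eta)$. Assumption~\ref{ass:technical} is
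clear.

\paragraph{A second-order expansion.}
Put $\psi(x):=\frac12\tanh(\frac12\cos x)$ and $q:=\psi\cos^2$. By Taylor's formula,
\begin{equation}\label{eq:second}
\nabla\Risk(\fH+e)=K\Big[\frac{\sigma(\cos+e)-\sigma(\cos)}{\sigma'(\cos)}\Big]
=He-K\big[\psi e^2+O(|e|^3)\big].
\end{equation}
The linear iterates of Eq.~\eqref{eq:linear} are $u_j=-\tau^j\cos$, where
$\tau:=\lambda/(\mu_1+\lambda)\asymp\lambda$. We correct them by the quadratic term of the first step.
Let $b_0:=0$, $b_j:=\lambda^{j-1}H_\lambda^{-j}K[\psi u_1^2]$ for $j\ge1$, and $e_j:=u_j+b_j$. Then
$\norm{b_j}_\lambda\le\norm{K[\psi u_1^2]}_*\lesssim\lambda^2$, and
\begin{equation}\label{eq:fourier}
\widehat b_j(\nu)=\tau^2\,\frac{\lambda^{j-1}\mu_\nu}{(\mu_\nu+\lambda)^j}\,\widehat q(\nu).
\end{equation}
The fraction is at most $1$ and $q$ is smooth, so also $\norm{b_j}_\infty\lesssim\lambda^2$. Thus,
uniformly on $\X$, $e_1=u_1+O(\lambda^2)$ and $e_j=O(\lambda^2)$ for $j\ge2$. By construction,
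$He_j+\lambda(e_j-e_{j-1})$ equals $K[\psi u_1^2]$ for $j=1$ and $0$ for $j\ge2$. So
Eq.~\eqref{eq:second} gives
\[
\nabla\Risk(\fH+e_j)+\lambda(e_j-e_{j-1})=K[O(\lambda^3)]\qquad(1\le j\le t),
\]
and Eq.~\eqref{eq:residual} holds for every $a\le3$. Let $\frac12<a\le3$ and
$N\gtrsim\lambda^{-2a-1/\alpha}$. By Lemma~\ref{lem:compare} and Eq.~\eqref{eq:taylor}, for small
$\lambda$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
\Exc(f_\z^{\lambda,t})^{1/2}\gtrsim\norm{e_t+d_t}_{L^2}\ge\sup_\nu|\widehat e_t(\nu)|-O(\lambda^a).
\end{equation}

\paragraph{Case (i).}
The function $q$ extends meromorphically to $\mathbb C$, with poles where $\cos x=\mathrm i\pi$. If
$|\widehat q(\nu)|^{1/|\nu|}$ tended to $0$, the Fourier series would extend $q$ to an entire function.
Hence there is an $L$ such that $|\widehat q(\nu)|\ge\ee^{-L\nu}$ for infinitely many $\nu\ge2$.

Under either parameter choice, $\lambda=\lambda_N$ satisfies $\lambda_N\to0$ and
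$\lambda_{N+1}/\lambda_N\to1$. So for each large such $\nu$ there is an $N$ with
$\mu_\nu\le\lambda_N\le2\mu_\nu$. Along these $N$ we have $\nu\asymp\sqrt{\log(1/\lambda)}$, and
Eq.~\eqref{eq:fourier} gives
\[
|\widehat e_t(\nu)|=|\widehat b_t(\nu)|\gtrsim\lambda^2\ee^{-L\nu}=\lambda^{2+o(1)} .
\]
Both choices satisfy $N\gtrsim\lambda^{-2s-1/\alpha}$. So Eq.~\eqref{eq:lower} applies with
$a=\min\{s,3\}>2$ and yields $\Exc(f_\z^{\lambda,t})\ge\lambda^{4+o(1)}$. The right side of
Eq.~\eqref{eq:rate} is $O(\lambda^{2s})$, and $2s>4$.

\paragraph{Case (ii).}
By case (i), we may assume $s=t\le2$. Eq.~\eqref{eq:fourier} gives
$\widehat e_t(1)=-\tau^t/2+O(\lambda^{t+1})$. Under Eq.~\eqref{eq:printed}, we can use
Eq.~\eqref{eq:lower} with $a=\min\{r+\frac12,3\}>t$, and obtain
$\Exc(f_\z^{\lambda,t})\gtrsim\lambda^{2t}$. The right side of Eq.~\eqref{eq:rate} is $o(\lambda^{2t})$,
because $2t<2r+1$.

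In both cases, Eq.~\eqref{eq:rate} fails with probability at least $1-\delta$ for infinitely many $N$.
Since $\delta$ is arbitrary, the theorem follows.\qed

\begin{remark}\label{rem:beugnot}
Theorem~1 of \citet{beugnot2021}, which is Lemma~2 in \citet{gruber2024}, asserts
$\Exc(f_\z^{\lambda,t})\lesssim\lambda^{2s}+\mathrm{df}_\lambda/N$ for small $\lambda$ and large $N$. For
$s>2$, this contradicts Eq.~\eqref{eq:lower} with $a=3$, $\lambda=\mu_\nu$ for $\nu$ as in case (i), and
$N$ arbitrarily large.

The proof of that theorem relies on Lemma~1 of \citet{beugnot2021}. With
$\Risk_\lambda:=\Risk+\frac\lambda2\norm\cdot^2$, that lemma bounds $\norm{A(f-\fH)}_\lambda$ by a finite
multiple of $\norm{A(\nabla\Risk_\lambda(f)-\nabla\Risk_\lambda(\fH))}_*$, for every $A$ that commutes
with $H$. In our example, let $f$ minimize $\Risk_\lambda$, and let $A$ project onto the orthogonal
complement of $\cos$. The second norm is then $0$, so the lemma forces $f=\gamma\cos$ for some
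$\gamma\in\mathbb R$. As $K$ is injective, $\nabla\Risk_\lambda(f)=0$ becomes
\[
\sigma(\gamma\eta)-\sigma(\eta)=-(\lambda\gamma/\mu_1)\,\eta\,\sigma'(\eta)\qquad(|\eta|\le1).
\]
The coefficients of $\eta$ give $\gamma=\mu_1/(\mu_1+\lambda)\in(0,1)$. Those of $\eta^3$ then give
$\gamma^3-1=3(\gamma-1)$, that is, $\gamma\in\{1,-2\}$. So the lemma fails in this example.
\end{remark}

\section{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

Let $u_j$ be as in Eq.~\eqref{eq:linear}, and put $\xi_j:=\nabla\Remp(\fH)+(\widehat H-H)u_j$. This vector
is centered, so $\E\norm{\xi_j}_*^2\lesssim\lambda^{2s}$ as in Eq.~\eqref{eq:variance}. Also,
$\E\norm{u_j}_\z^2=\norm{u_j}_\lambda^2$ is bounded by Eq.~\eqref{eq:bias}. We combine Markov's
inequality, Lemma~\ref{lem:hessian}, and Lemma~\ref{lem:compare} for one step with $e_1=u_1$ and $a=1$.
For large $N$, with probability at least $1-\delta$ and for all $1\le j\le t$,
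\[
\norm\cdot_\lambda\lesssim\norm\cdot_\z,\qquad
\norm{\xi_j}_*+\norm{u_t}_\z\lesssim\lambda^s,\qquad
\norm{u_j}_\z+\norm{h_0-\fH}_\z\lesssim\lambda .
\]
Fix such a sample. Suppose that $e:=h_i-\fH$ satisfies $\norm e_\z\lesssim\lambda$, so that
$\norm e\lesssim\sqrt\lambda$. Write the iterates of the next round as $\fH+u_j+d_j$, with $d_0=0$. By
Eq.~\eqref{eq:linear}, their optimality conditions are
\begin{gather*}
(\nabla^2\Remp(h_i)+\lambda I)\,d_j=\lambda d_{j-1}-\xi_j-\zeta_j,\\
\zeta_j:=\big[\nabla\Remp(h_i)-\nabla\Remp(\fH)-\widehat He\big]
+\big(\nabla^2\Remp(h_i)-\widehat H\big)(u_j-e).
\end{gather*}
Eq.~\eqref{eq:pointwise} and the Cauchy--Schwarz inequality on the sample give
\[
|\ip{\zeta_j}{d_j}|\lesssim\norm e\,(\norm e_\z+\norm{u_j}_\z)\norm{d_j}_\z
\lesssim\sqrt\lambda\,\norm e_\z\norm{d_j}_\z .
\]
Pair the optimality condition with $d_j$. By Eq.~\eqref{eq:pointwise}, its left side becomes
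$\gtrsim\norm{d_j}_\z^2$, so
$\norm{d_j}_\z\lesssim\norm{d_{j-1}}_\z+\lambda^s+\sqrt\lambda\norm e_\z$. After $t$ steps,
\[
\norm{h_{i+1}-\fH}_\z\le\norm{u_t}_\z+\norm{d_t}_\z\lesssim\lambda^s+\sqrt\lambda\,\norm{h_i-\fH}_\z .
\]
By induction, $\norm{h_i-\fH}_\z\lesssim\lambda^s+\lambda^{1+i/2}$ for $i\le2t$. As $s\le t$, we get
$\norm{h_{2t}-\fH}_\lambda\lesssim\lambda^s$. Eq.~\eqref{eq:taylor} and Lemma~\ref{lem:bregman} complete
the proof.\qed

\end{document}
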